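\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\bd}{\mathbf d}
\newcommand{\bv}{\mathbf v}
\newcommand{\bn}{\mathbf n}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}

\title{Parameter-robust preconditioners with superlinear convergence for a
cell-by-cell poroelasticity model with constant shear modulus}
\author{Claude}
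\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causemann and Kuchta proved that the three-field formulation of a cell-by-cell
poroelasticity model with constant shear modulus is stable uniformly in the other
material parameters. With their preconditioners, MinRes reaches a tolerance
$\varepsilon$ in $O(L)$ steps, $L=\log(1/\varepsilon)$, and we show that this order
is attained. We construct preconditioners that are robust in the same sense and
whose spectra also cluster at $\pm1$, uniformly in the parameters. They contain a
correction that depends only on a collar along the outer boundary, and all their
subproblems are solved exactly. If the coefficients are piecewise constant in the
collar, a correction by a reference problem with the same collar gives
$O(L^{d/(d+1)})$ steps in $d$ dimensions. If the collar is homogeneous and free of
cells, a constant-coefficient single-domain reference problem gives
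$O(L^{(d-1)/d})$ steps, whatever the number and shape of the cells. If in addition
the boundary is smooth, clamped and impermeable, an explicit boundary operator gives
$O(L/\log L)$ steps without any coupled solve. The first bound also holds,
uniformly in the mesh size, for a discretization by finite elements and harmonic
functions on meshes that are quasi-uniform in the collar.
\end{abstract}

\section{Introduction}

Osmotic swelling of brain cells deforms the surrounding tissue and drives fluid
through the cell membranes. Cell-by-cell models describe this process on geometries
in which every cell is resolved. The resulting systems are large: the simulation in
\cite{CK} has 200 cells and more than $10^8$ unknowns. Their coefficients also range
over many orders of magnitude. It is therefore natural to ask how often an
iterative method has to solve a problem on the full cell geometry, and to seek an
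answer that does not depend on the coefficients.

\subsection{Governing equations}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. It is
partitioned into finitely many Lipschitz subdomains, which make up the cells
$\Omega_i$ and the extracellular space $\Omega_e$. The membrane $\Gamma$ is the
union of the interfaces, $\bn$ is its normal, and $\jump{\cdot}$ is the jump across
it. As in \cite{CK}, the shear modulus $\mu$ is constant. One backward Euler step,
scaled by $2\mu$, leads to the following equations for the displacement $\bd$ and
the fluid pressure $p_F$:
\begin{equation}\label{eq:strong}
\begin{aligned}
-\dv\big(\epsilon(\bd)+(\lambda\dv\bd-\alpha p_F)\mathbf I\big)&=\mathbf f
 &&\text{in }\Omega\setminus\Gamma,\\
-c_0p_F-\alpha\dv\bd+\dv(\kappa\nabla p_F)&=g&&\text{in }\Omega\setminus\Gamma,\\
-\kappa\nabla p_F\cdot\bn&=L_p(\jump{p_F}+p_{\rm osm})&&\text{on }\Gamma .
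\end{aligned}
\end{equation}
Displacement, traction and normal flux are continuous across $\Gamma$. On
$\partial\Omega=\Gamma_d\cup\Gamma_t=\Gamma_p\cup\Gamma_f$ we prescribe zero
displacement, traction, fluid pressure and flux, respectively. The coefficients are
bounded measurable functions, $c_0\ge0$, and $\lambda,\alpha,\kappa,L_p$ have
positive lower bounds. None of these bounds enters our estimates. A
\emph{configuration} is a choice of subdomains and coefficients.

Operator preconditioning \cite{MW} has produced parameter-robust solvers for many
formulations of Biot's equations, see for instance \cite{LMW,BKMR,HKLP,WZ}.
Causemann and Kuchta \cite[section 3]{CK} treated the interface problem
\eqref{eq:strong}. They proved continuity and inf-sup stability independently of
$\alpha,\kappa,\lambda,c_0,L_p$, with one norm for $|\Gamma_t|>0$ and another for
$\Gamma_d=\partial\Omega$. Results of this kind give a uniform \emph{linear} rate of
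convergence. The rate of the optimized fixed-stress splitting is linear as well
\cite{SBNR}. Superlinear convergence of Krylov methods is well understood for
compact perturbations of the identity \cite{Wi,AK,HS}. In \eqref{eq:strong},
however, the compactness supplied by the diffusion term is lost as $\kappa\to0$. We
know of no superlinear bound that is uniform in the parameters, even for a single
Biot domain.

In this paper we prove such bounds. We first extend the stability theorems of
\cite{CK} to a single estimate that is also uniform in $\Gamma_d$ (Proposition
\ref{prop:stab}). Our main result, Theorem \ref{thm:main}, gives an equivalent norm
in which the spectrum clusters at $\pm1$ at a parameter-independent rate. It
requires the coefficients to be piecewise constant near $\partial\Omega$, and its
sharper and its explicit versions require that the cells stay away from
$\partial\Omega$. Elsewhere the cells and the coefficients are arbitrary.

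The starting point is classical. In a homogeneous medium without body forces,
$\alpha p_F-(1+\lambda)\dv\bd$ is harmonic, see \cite{Bi}. Likewise, the Stokes
Schur complement differs from the identity only on harmonic functions \cite{Mi,Cr};
see \cite{GP} for a related boundary reduction and \cite{PMOI} for a discrete
analogue. The new step is to show that harmonic pressures are almost insensitive to
the cells, uniformly in all coefficients. For this we use Agmon's exponential
weights \cite{Ag} and local approximation arguments of the kind found in
\cite{BL,MP}.

Section \ref{sec:form} states the total pressure formulation and shows that the
preconditioners of \cite{CK} converge only linearly in the worst case. Section
\ref{sec:main} contains the stability and clustering results. Section
\ref{sec:disc} treats a discretization that retains the clustering.

\section{Total pressure formulation of the cell-by-cell model}\label{sec:form}

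We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$, $\Pi_0$ for the projection onto constants, and $P_0=I-\Pi_0$. Let
$\mathbf V$ consist of the fields in $H^1(\Omega)^d$ that vanish on $\Gamma_d$,
taken modulo rigid motions if $|\Gamma_d|=0$. Let $Q_F$ consist of the functions
that are $H^1$ on each subdomain and vanish on $\Gamma_p$. With the total pressure
$p_T=\alpha p_F-\lambda\dv\bd$, the pair $p=(p_T,p_F)$ lies in
$Z=L^2(\Omega)\times Q_F$. Define
\begin{align*}
\langle A\bd,\bv\rangle&=(\epsilon(\bd),\epsilon(\bv)),\qquad
\langle B\bv,q\rangle=-(\dv\bv,q_T),\\
\langle\cC p,q\rangle&=(\lambda^{-1}(p_T-\alpha p_F),q_T-\alpha q_F)+(c_0p_F,q_F)
+(\kappa\nabla p_F,\nabla q_F)+(L_p\jump{p_F},\jump{q_F})_\Gamma .
\end{align*}
The weak form of \eqref{eq:strong} on $X=\mathbf V\times Z$ is
\begin{equation}\label{eq:A}
\cA\begin{bmatrix}\bd\\p\end{bmatrix}
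:=\begin{bmatrix}A&B^*\\B&-\cC\end{bmatrix}\begin{bmatrix}\bd\\p\end{bmatrix}
=\begin{bmatrix}\mathbf f\\ \mathcal G\end{bmatrix},\qquad
\langle\mathcal G,q\rangle=(g,q_F)+(L_pp_{\rm osm},\jump{q_F})_\Gamma .
\end{equation}
For $\theta\ge0$ put
\[
\langle Q_\theta p,q\rangle=((P_0+\theta\Pi_0)p_T,q_T)+\langle\cC p,q\rangle .
\]
The preconditioners of \cite{CK} are $\diag(A^{-1},Q_1^{-1})$ for
$|\Gamma_d|,|\Gamma_t|>0$ and $\diag(A^{-1},Q_0^{-1})$ for
$\Gamma_d=\partial\Omega$.

The operator $Q_1$ is coercive, and $Q_\theta\ge0$ is a rank-one perturbation of it.
Hence $Q_\theta$ is coercive modulo its kernel. The kernel is trivial unless
$\theta=0$, $c_0=0$, $|\Gamma_p|=0$ and $\alpha$ is constant, in which case it is
spanned by $(\alpha,1)$. We then factor it out whenever $Q_\theta$ is used.
Right-hand sides are assumed compatible with all quotients.

For $\phi\in C_c^\infty(\Omega)$ and $\bv\in H^1(\Omega)^d$, integration by parts
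gives
\begin{equation}\label{eq:grad}
(\epsilon(\nabla\phi),\epsilon(\bv))=(\nabla^2\phi,\nabla\bv)=(\Delta\phi,\dv\bv).
\end{equation}
When MinRes is run with a preconditioner $\cB$, we measure the $n$th residual in the
norm that the method minimizes, $\|r_n\|_{\cB}=\langle r_n,\cB r_n\rangle^{1/2}$.

\begin{example}[Linear convergence of the block diagonal preconditioners]\label{ex}
Fix the geometry and the boundary conditions, and let $\cB_0$ be the corresponding
preconditioner of \cite{CK}. For every $n$ there are constant coefficients and an
initial residual with
\[
\|r_n\|_{\cB_0}\ge20^{-n}\|r_0\|_{\cB_0}.
\]
Take $\lambda=\alpha=L_p=1$ and $c_0=\kappa$. Fix $t>0$ and
$0\ne\zeta\in C_c^\infty(\Omega_e)$, and set $\omega=(t/\kappa)^{1/2}$,
$\phi=\omega^{-2}\zeta\cos(\omega x_1)$ and $\psi=\Delta\phi$. As $\kappa\to0$ we
have $\|\psi\|\to\|\zeta\|/\sqrt2$, and the mean-free function
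$c_0\psi-\kappa\Delta\psi-t\psi$ tends to zero in $L^2$. Both pressure norms control
$\|P_0q_F\|$ uniformly. Substitution and \eqref{eq:grad} therefore show that
\[
x=\Big(\frac{\nabla\phi}{1-z},\ \psi,\ \frac{\psi}{1+t}\Big),\qquad
z-\frac1z=\frac{1+t}{1+2t},\quad z>1,
\]
satisfies $(\cB_0\cA-z)x\to0$ in the norm of $\cB_0^{-1}$, while the norm of $x$
stays bounded below. Every $z\in[1.3,1.6]$ arises from some $t$.

Let $z_0,\dots,z_n$ be the Chebyshev extremal points of this interval and $l_i$
their Lagrange polynomials. Then $\Upsilon=\sum_i|l_i(0)|$ is the value of the $n$th
Chebyshev polynomial at $29/3$, so $\Upsilon<20^n$ for $n\ge1$. Let $\cB_0r_0$ be
the sum of the normalized vectors $x$ belonging to the $z_i$, with weights
$(|l_i(0)|/\Upsilon)^{1/2}$. Since $\cB_0\cA$ is self-adjoint and uniformly bounded,
these vectors become orthonormal and the Gram matrix of the first $n+1$ Krylov
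vectors has a positive definite limit. Thus
\[
\lim_{\kappa\to0}\frac{\|r_n\|_{\cB_0}^2}{\|r_0\|_{\cB_0}^2}
=\min_{\deg\pi\le n,\ \pi(0)=1}\sum_i\frac{|l_i(0)|}{\Upsilon}\,\pi(z_i)^2
\ge\Upsilon^{-2},
\]
by $1=\sum_il_i(0)\pi(z_i)$ and the Cauchy--Schwarz inequality.
\end{example}

\section{Parameter independent stability and spectral clustering}\label{sec:main}

We first find a pressure norm that suits all boundary conditions. We then identify
the difference between this norm and the exact Schur complement, and correct for it.
Throughout, $s_j(Y)$ is the distance in operator norm from $Y$ to the operators of
rank less than $j$. For compact $Y$ this is the $j$th singular value.

\subsection{Stability for arbitrary displacement boundary conditions}

The pressure Schur complement $M=BA^{-1}B^*+\cC$ satisfies
$\langle Mp,q\rangle=(Sp_T,q_T)+\langle\cC p,q\rangle$, where the self-adjoint
operator $S$ on $L^2(\Omega)$ is given by
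\[
|\xi|_S:=(S\xi,\xi)^{1/2}=\sup_{\bv\in\mathbf V}\frac{(\dv\bv,\xi)}{\|\epsilon(\bv)\|}.
\]
It does not depend on the configuration. The Stokes inf-sup condition for
$H^1_0(\Omega)^d$ \cite{GR} provides a constant $\beta\in(0,1]$, depending only on
$\Omega$, such that
\begin{equation}\label{eq:beta}
\beta\|P_0\xi\|\le|\xi|_S\le\sqrt d\,\|\xi\| .
\end{equation}
From now on we fix
\[
\theta=\frac{(S1,1)}{|\Omega|}\in[0,d],\qquad Q=Q_\theta,\qquad
m=\big(\beta^{-2}+(1+\sqrt d/\beta)^2\big)^{-1}.
\]
One solve with $A$ yields $\theta$. With $\Sigma=P_0+\theta^{1/2}\Pi_0$ and
$Jp=\Sigma p_T$ we have $Q=J^*J+\cC$. Put $\|q\|_Q^2=\langle Qq,q\rangle$ and
$\|(\bv,q)\|_X^2=\|\epsilon(\bv)\|^2+\|q\|_Q^2$.

\begin{proposition}[Stability for all boundary partitions]\label{prop:stab}
For every configuration and all boundary conditions, $mQ\le M\le(d+1)Q$. The operator
$\cA$ is continuous and inf-sup stable in $\|\cdot\|_X$, with constants that depend
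only on $\beta$ and $d$.
\end{proposition}

\begin{proof}
We have $\|\Sigma\xi\|^2=\|P_0\xi\|^2+|\Pi_0\xi|_S^2$. By \eqref{eq:beta},
\[
|\xi|_S\le\sqrt d\,\|P_0\xi\|+|\Pi_0\xi|_S,\qquad
|\Pi_0\xi|_S\le|\xi|_S+\sqrt d\,\|P_0\xi\|\le(1+\sqrt d/\beta)|\xi|_S .
\]
Together with $\|P_0\xi\|\le\beta^{-1}|\xi|_S$, this gives
\begin{equation}\label{eq:S}
m\Sigma^2\le S\le(d+1)\Sigma^2,
\end{equation}
and adding $\cC$ proves the first claim. Next,
\begin{equation}\label{eq:LDL}
\cA=\cL^*\diag(A,-M)\,\cL,\qquad\cL(\bv,q)=(\bv+A^{-1}B^*q,\,q).
\end{equation}
Equip $X$ with the norm of $\diag(A,M)$, which is equivalent to $\|\cdot\|_X$. The
middle factor in \eqref{eq:LDL} is then an isometry onto the dual space. Both $\cL$
and $\cL^{-1}$ have norm at most $2$, because
$\|\epsilon(A^{-1}B^*q)\|^2\le\langle Mq,q\rangle$.
\end{proof}

\begin{remark}
This contains both stability theorems of \cite{CK}, since $Q=Q_0$ if
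$\Gamma_d=\partial\Omega$, and $Q$ is equivalent to $Q_1$ for each fixed $\theta>0$.
The weight is needed for uniformity in $\Gamma_d$. Indeed, for constant $\alpha$,
$c_0=0$ and $|\Gamma_p|=0$, the pair $p=(\alpha,1)$ has
$\langle Mp,p\rangle=\theta\langle Q_1p,p\rangle$.
\end{remark}

\subsection{Reduction to harmonic pressures}

Let $H$ be the closed subspace of harmonic functions in $L^2(\Omega)$, and let $P_H$
be the orthogonal projection onto it.

\begin{lemma}\label{lem:T}
There is a self-adjoint operator $T$ on $L^2(\Omega)$, independent of the
configuration, such that
\[
M=Q+J^*TJ,\qquad m-1\le T\le d,\qquad T=P_HTP_H .
\]
\end{lemma}

\begin{proof}
Set $T=\Sigma^{-1}S\Sigma^{-1}-I$ if $\theta>0$. If $\theta=0$, then $S1=0$ and we
set $T=S-P_0$. In both cases $S=\Sigma(I+T)\Sigma$, and the bounds follow from
\eqref{eq:S}. By \eqref{eq:grad}, $S\Delta\phi=\Delta\phi$ for
$\phi\in C_c^\infty(\Omega)$. These functions are dense in $H^\perp$ by Weyl's
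lemma. Since $1\in H$, also $\Sigma=I$ on $H^\perp$. Hence $T$ vanishes on
$H^\perp$, and self-adjointness gives the last claim.
\end{proof}

Define
\[
G=JQ^{-1}J^*,\qquad\hat G=JM^{-1}J^*,\qquad W=T-T\hat GT .
\]
Then $0\le G\le I$ and $0\le\hat G\le m^{-1}I$, so $\|W\|\le d+d^2/m$. The range of
$W$ lies in $H$. The resolvent identities
$Q^{-1}-M^{-1}=Q^{-1}J^*TJM^{-1}=M^{-1}J^*TJQ^{-1}$ imply
\begin{equation}\label{eq:wood}
M^{-1}=Q^{-1}-Q^{-1}J^*WJQ^{-1},\qquad(I+TG)W=T,\qquad(I+TG)^{-1}=I-T\hat G .
\end{equation}

In a system with operator $Q_1$, the total pressure can be eliminated pointwise. Put
\begin{gather*}
a=\frac{\alpha}{1+\lambda},\qquad\sigma=c_0+\frac{\alpha^2}{1+\lambda},\\
b(u,v)=(\sigma u,v)+(\kappa\nabla u,\nabla v)+(L_p\jump u,\jump v)_\Gamma .
\end{gather*}
For $\xi\in L^2(\Omega)$, the solution of $\langle Q_1p,q\rangle=(\xi,q_T)$ is
$p=(G_1\xi,u)$, where
\begin{equation}\label{eq:u}
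G_1\xi=\frac{\lambda}{1+\lambda}\,\xi+au,\qquad
b(u,v)=(a\xi,v)\quad\forall v\in Q_F .
\end{equation}
Again $0\le G_1\le I$. Since $a^2\le\sigma$, testing with $u$ gives
\begin{equation}\label{eq:energy}
\|au\|^2\le b(u,u)\le\|\xi\|^2 .
\end{equation}
If $\xi$ and $G_1\xi$ both have mean zero, the same $p$ solves $Qp=J^*\xi$, and
$G\xi=G_1\xi$. Therefore
\begin{equation}\label{eq:rank}
\operatorname{rank}(G-G_1)\le2 .
\end{equation}
With the Sherman--Morrison formula, used as in \cite{CK}, each application of
$Q^{-1}$ costs one scalar solve with the form $b$.

\subsection{The corrected preconditioner}

We replace $W$ in \eqref{eq:wood} by a self-adjoint approximation $\widetilde W$ and
set
\[
R=Q^{-1}-Q^{-1}J^*\widetilde WJQ^{-1}.
\]
Positivity of $R$ is not guaranteed, so we use it in a symmetric three-step sweep.
For $f\in Z'$ let
\begin{equation}\label{eq:P}
p_1=Rf,\qquad p_2=p_1+m^{-1}Q^{-1}(f-Mp_1),\qquad\cP f=p_2+R(f-Mp_2).
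\end{equation}
Following the idea in \cite{GMPS} of removing the signs from a symmetric
factorization, we define
\begin{equation}\label{eq:B}
\cB=\cL^{-1}\diag(A^{-1},\cP)\,(\cL^*)^{-1}.
\end{equation}
One application of $\cB$ takes four solves with $A$, five scalar solves and two
applications of $\widetilde W$.

Let $\rho=\dist(\cdot,\partial\Omega)$, fix $\delta>0$, and call
$\{x\in\Omega:\rho<\delta\}$ the \emph{collar}. A \emph{reference configuration} is
a configuration on $\Omega$, with the same boundary conditions, whose membranes and
coefficients agree with the given ones in the collar. Its quantities carry the
superscript $0$. We consider three settings.
\begin{itemize}
\item[(A)] In the collar, the coefficients are constant on each subdomain and each
interface. We take $\widetilde W=W^0$ for any reference configuration. Cells may
reach $\partial\Omega$.
\item[(B)] The collar contains no membrane, and the coefficients are constant in it.
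We take $\widetilde W=W^0$ for the single-domain problem with these constant
coefficients.
\item[(C)] The collar is as in (B), $\partial\Omega$ is of class $C^\infty$, and
$\Gamma_d=\Gamma_f=\partial\Omega$. We take
\begin{equation}\label{eq:explicit}
\widetilde W=-U\,(3-\gamma(D))^{-1}U^*,\qquad D=(I-\Delta_{\partial\Omega})^{1/2},
\qquad U=E(2D)^{1/2}.
\end{equation}
Here $E$ is the harmonic extension from $\partial\Omega$ to $\Omega$. In terms of
the collar coefficients, $\nu=\sigma/\kappa$ and $s_\nu=(s^2+\nu)^{1/2}$,
\[
\gamma(s)=\frac{\lambda}{1+\lambda}+\frac{a^2}{\sigma}\,\tau_\nu(s),\qquad
\tau_\nu(s)=1-\frac{2s^2}{s_\nu(s+s_\nu)} .
\]
\end{itemize}
Both $\tau_\nu$ and $\gamma$ take values in $[0,1]$. On a smooth domain, $E$ is an
isomorphism from $H^{-1/2}(\partial\Omega)$ onto $H$ \cite{LM}, so $U$ is an
isomorphism from $L^2(\partial\Omega)$ onto $H$.

\begin{theorem}[Parameter robust superlinear convergence]\label{thm:main}
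In each of the settings {\rm(A)--(C)}, the operator $\cB$ is symmetric positive
definite, and the norm of $\cB^{-1}$ is equivalent to $\|\cdot\|_X$. Apart from
$\pm1$, the spectrum of $\cB\cA$ consists of eigenvalues $-1-\eta_j$ with
$\eta_1\ge\eta_2\ge\dots\ge0$, listed with multiplicity and padded with zeros if
necessary. For all $j,n\ge1$ and every initial residual, these eigenvalues and the
MinRes residuals satisfy
\begin{align*}
&{\rm(A)}&\eta_j&\le C\exp(-cj^{1/d}),
 &\|r_n\|_{\cB}&\le C\exp(-cn^{(d+1)/d})\,\|r_0\|_{\cB},\\
&{\rm(B)}&\eta_j&\le C\exp(-cj^{1/(d-1)}),
 &\|r_n\|_{\cB}&\le C\exp(-cn^{d/(d-1)})\,\|r_0\|_{\cB},\\
&{\rm(C)}&\eta_j&\le Cj^{-2/(d-1)},
 &\|r_n\|_{\cB}&\le(C/n)^{2n/(d-1)}\,\|r_0\|_{\cB}.
\end{align*}
The constants $C,c>0$ and the equivalence constants depend only on $\Omega$ and
$\delta$, and in {\rm(A)} on the geometry of the membranes inside the collar. They
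are independent of $\alpha,\kappa,\lambda,c_0,L_p$ and of the number and shape of the
cells outside the collar. In {\rm(A)} and {\rm(B)} they are also independent of the
boundary partitions.
\end{theorem}

With $L=\log(1/\varepsilon)$, the tolerance $\varepsilon$ is thus reached after
$O(L^{d/(d+1)})$, $O(L^{(d-1)/d})$ and $O(L/\log L)$ steps, respectively. Example
\ref{ex} excludes each of these bounds for the preconditioners of \cite{CK}. In the
rest of this section, $C$ and $c$ denote constants with the dependence stated in the
theorem. The next lemma reduces the proof to an estimate for the defect of
$\widetilde W$ in the equation $(I+TG)W=T$.

\begin{lemma}\label{lem:abstract}
Let $\widetilde W$ be bounded and self-adjoint, and let
$\mathcal D=(I+TG)\widetilde W-T$ be compact. Then $\cB$ is symmetric positive
definite, the spectrum of $\cB\cA$ has the form stated in Theorem \ref{thm:main},
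and
\begin{equation}\label{eq:abstract}
\eta_j\le\frac{(d+1)^3}{m}\Big(1+\frac dm\Big)^2s_j(\mathcal D)^2,\qquad
\|r_{n+1}\|_{\cB}\le(2+\eta_1)\prod_{j=1}^n\eta_j\;\|r_0\|_{\cB}.
\end{equation}
The norm of $\cB^{-1}$ is equivalent to $\|\cdot\|_X$, with constants that depend
only on $\beta$, $d$ and $\eta_1$.
\end{lemma}

\begin{proof}
Give $Z$ the inner product of $M$. By \eqref{eq:wood} and \eqref{eq:P},
\begin{equation}\label{eq:Y}
Y:=I-RM=Q^{-1}J^*(\widetilde W-W)JQ^{-1}M,\qquad
\cP M-I=Y\,(m^{-1}Q^{-1}M-I)\,Y .
\end{equation}
The operators $Q^{-1}J^*$ and $JQ^{-1}M$ are adjoint to each other, and
$JQ^{-1}MQ^{-1}J^*\le(d+1)I$. So $Y$ is self-adjoint with
$s_j(Y)\le(d+1)s_j(\widetilde W-W)$. Moreover
$\widetilde W-W=(I-T\hat G)\mathcal D$, and $\|I-T\hat G\|\le1+d/m$. By Proposition
\ref{prop:stab},
\[
0\le\cP M-I\le(d+1)m^{-1}Y^2 .
\]
Hence $\cP M-I$ is compact, and its eigenvalues $\eta_j$ obey the first bound in
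\eqref{eq:abstract}. In particular $M^{-1}\le\cP\le(1+\eta_1)M^{-1}$. This gives
positivity and, with the bounds on $\cL^{\pm1}$, the norm equivalence. The form of
the spectrum follows from $\cB\cA=\cL^{-1}\diag(I,-\cP M)\cL$.

Finally, the polynomial $\pi(t)=(1-t)\prod_{j\le n}(1+t/(1+\eta_j))$ has $\pi(0)=1$
and vanishes at $1$ and at $-1-\eta_1,\dots,-1-\eta_n$. Every other spectral point
is $-1-\eta$ with $0\le\eta\le\eta_n$. There the $j$th factor of the product equals
$(\eta_j-\eta)/(1+\eta_j)\in[0,\eta_j]$. The minimization property of MinRes gives
the second bound.
\end{proof}

\subsection{Clustering with a reference configuration}

We show that, up to a space of small dimension, a harmonic pressure $\xi$ and the
fluid response $u$ of \eqref{eq:u} are negligible in the middle of the collar. Write
$\Lambda_s=\{x\in\Omega:|\rho-\delta/2|<s\delta\}$. Put $\ell=d$ in setting (A) and
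$\ell=d-1$ in setting (B).

\begin{lemma}\label{lem:ball}
Let $\nu\ge0$ and $k\ge1$, and let $w\in L^2(\mathbb B_{2r})$ solve $\Delta w=\nu w$
in a ball $\mathbb B_{2r}$. If its spherical harmonic components of degree less than
$k$ vanish, then $\|w\|_{\mathbb B_r}\le2^{-k}\|w\|_{\mathbb B_{2r}}$ on the
concentric ball. The hypothesis amounts to at most $2k^{d-1}$ linear conditions.
\end{lemma}

\begin{proof}
The function $w$ is smooth. Its coefficient with respect to a spherical harmonic of
degree $l$ is therefore a multiple of the regular solution
$f_l(s)=s^l\sum_{i\ge0}e_is^{2i}$ of the radial equation. Here $e_0=1$ and
$e_{i+1}=\nu e_i/((2i+2)(2i+2l+d))\ge0$. Hence $0\le f_l(s/2)\le2^{-l}f_l(s)$, and
Parseval's identity gives the estimate. There are $2k-1$ spherical harmonics of
degree less than $k$ if $d=2$, and $k^2$ if $d=3$.
\end{proof}

\begin{lemma}\label{lem:decay}
In settings {\rm(A)} and {\rm(B)}, for each integer $k\ge1$ there is a closed
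subspace of $H$ of codimension at most $Ck^\ell$ on which
\begin{align}
\|\xi\|_{\{\rho>\delta/8\}}&\le C2^{-k}\|\xi\|,\label{eq:xi}\\
\|\kappa^{1/2}u\|_{\Lambda_{1/8}}&\le Ce^{-ck}\|\xi\| .\label{eq:usmall}
\end{align}
\end{lemma}

\begin{proof}
Cover $\{\rho\ge\delta/8\}$ by finitely many balls of radius $\delta/16$ centered in
this set. Lemma \ref{lem:ball} with $\nu=0$ gives \eqref{eq:xi} under $Ck^{d-1}$
conditions, which we impose. Since $u$ depends linearly and continuously on $\xi$,
linear conditions on $u$ are linear conditions on $\xi$.

\emph{Setting} (B). Cover $\overline{\Lambda_{1/8}}$ by finitely many balls
$\mathbb B_r$, $r=\delta/16$, centered in it. On each $\mathbb B_{2r}$ write
$u=u_1+u_2$, where $u_1\in H_0^1(\mathbb B_{2r})$ solves
$\sigma u_1-\kappa\Delta u_1=a\xi$. As in \eqref{eq:energy},
$\kappa^{1/2}\|\nabla u_1\|_{\mathbb B_{2r}}\le\|\xi\|_{\mathbb B_{2r}}$. Friedrichs'
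inequality and \eqref{eq:xi} give
$\kappa^{1/2}\|u_1\|_{\mathbb B_{2r}}\le C2^{-k}\|\xi\|$.

The remainder satisfies $\Delta u_2=(\sigma/\kappa)u_2$ and
$\kappa^{1/2}\|\nabla u_2\|_{\mathbb B_{2r}}\le2\|\xi\|$. Impose on $u_2$ the
conditions of Lemma \ref{lem:ball}. They force its mean to vanish, so by
Poincar\'e's inequality
\[
\kappa^{1/2}\|u_2\|_{\mathbb B_r}\le2^{-k}\kappa^{1/2}\|u_2\|_{\mathbb B_{2r}}
\le C2^{-k}\|\xi\| .
\]
Summing over the balls proves \eqref{eq:usmall}.

\emph{Setting} (A). The part of $\Lambda_{3/8}$ in a given subdomain is covered by
finitely many bi-Lipschitz images of a cube, each contained in that subdomain and in
the collar. Divide each cube into $k^d$ equal cubes. Their images $O$ number at most
$Ck^d$, have bounded overlap, and have diameters and Poincar\'e constants at most
$C/k$. We impose $\int_Ou=0$ for all $O$.

Let $\varphi=(\delta/4-|\rho-\delta/2|)_+$, $t=c_1k$ and $w=e^{2t\varphi}$, where
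$c_1\in(0,1]$ is fixed below. Then $w=1$ outside $\Lambda_{1/4}$, and
$|\nabla w|\le2tw$. Put
\[
\cE=\int_\Omega w(\sigma u^2+\kappa|\nabla u|^2)+\int_\Gamma wL_p\jump u^2 .
\]
On each $O$, $\kappa$ is constant and $w$ varies by a bounded factor. Hence
\begin{equation}\label{eq:poinc}
\int_{\Lambda_{3/8}}w\kappa u^2\le Ck^{-2}\cE,
\end{equation}
with $C$ independent of $c_1$. Testing \eqref{eq:u} with $wu$ and using
$a^2\le\sigma$, we find
\[
(1-Cc_1)\cE\le\cE+\int_\Omega\kappa u\,\nabla w\cdot\nabla u=(a\xi,wu)
\le\|w^{1/2}\xi\|\,\cE^{1/2}.
\]
Choose $c_1$ with $Cc_1\le1/2$ and $c_1\delta/4\le\log2$. Then $w^{1/2}\le2^k$, and
\eqref{eq:xi} gives $\|w^{1/2}\xi\|\le C\|\xi\|$. So $\cE\le C\|\xi\|^2$. Since
$w\ge e^{t\delta/4}$ on $\Lambda_{1/8}$, this and \eqref{eq:poinc} yield
\begin{equation}\label{eq:star}
|u|_*^2:=\int_{\Lambda_{1/8}}\big((\sigma+\kappa)u^2+\kappa|\nabla u|^2\big)
+\int_{\Gamma\cap\Lambda_{1/8}}L_p\jump u^2\le Ce^{-ck}\|\xi\|^2,
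\end{equation}
which contains \eqref{eq:usmall}.
\end{proof}

\begin{lemma}\label{lem:compare}
In settings {\rm(A)} and {\rm(B)},
$s_j\big(P_H(G-G^0)P_H\big)\le C\exp(-cj^{1/\ell})$.
\end{lemma}

\begin{proof}
Let $\xi\in H$ satisfy the conditions of Lemma \ref{lem:decay} for both
configurations, and let $u,u^0$ be the two solutions of \eqref{eq:u}. Let $\chi$ be
the piecewise linear function of $\rho$ that equals $1$ for $\rho\le7\delta/16$ and
$0$ for $\rho\ge9\delta/16$. The configurations agree on its support. Hence
$\chi u\in Q_F^0$ and $\chi u^0\in Q_F$, and
\[
(a\xi,\chi u)=b^0(u^0,\chi u),\qquad(a\xi,\chi u^0)=b(u,\chi u^0).
\]
By \eqref{eq:u},
\begin{equation}\label{eq:split}
\begin{aligned}
((G_1-G_1^0)\xi,\xi)={}&
\Big(\Big(\frac{\lambda}{1+\lambda}-\frac{\lambda^0}{1+\lambda^0}\Big)\xi
+a(u-\chi u)-a^0(u^0-\chi u^0),\ \xi\Big)\\
&+b^0(u^0,\chi u)-b(u,\chi u^0).
\end{aligned}
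\end{equation}
The integrand in the first line vanishes where $\rho\le\delta/8$. By
\eqref{eq:energy} and \eqref{eq:xi}, this line is at most $C2^{-k}\|\xi\|^2$ in
absolute value. In the second line the mass and membrane terms cancel, and what
remains is
\[
\int_{\Lambda_{1/16}}\kappa\,\nabla\chi\cdot(u\nabla u^0-u^0\nabla u).
\]
By \eqref{eq:energy} and \eqref{eq:usmall}, its absolute value is at most
$Ce^{-ck}\|\xi\|^2$.

So the quadratic form of $G_1-G_1^0$ is bounded by $Ce^{-ck}\|\xi\|^2$ on a subspace
of $H$ of codimension $n_k\le Ck^\ell$. The spectral subspaces of
$P_H(G_1-G_1^0)P_H$ above $Ce^{-ck}$ and below $-Ce^{-ck}$ then have dimension at
most $n_k$ each. With \eqref{eq:rank} we obtain
$s_{2n_k+5}(P_H(G-G^0)P_H)\le Ce^{-ck}$. As $k$ is arbitrary and $\|G-G^0\|\le1$,
the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} in settings {\rm(A)} and {\rm(B)}]
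The operator $T$ is the same for both configurations, and $(I+TG^0)W^0=T$. Hence
\[
\mathcal D=T(G-G^0)W^0=T\,P_H(G-G^0)P_H\,W^0 .
\]
Lemmas \ref{lem:compare} and \ref{lem:abstract} give
$\eta_j\le C\exp(-cj^{1/\ell})$. It follows that
$\prod_{j\le n}\eta_j\le C^n\exp(-\frac c2n^{1+1/\ell})$. The factor $C^n$ and the
shift from $n+1$ to $n$ are absorbed by changing the constants.
\end{proof}

\subsection{Clustering with the explicit boundary correction}

We now work in setting (C), where $\theta=0$. Write $Y_1\equiv Y_2$ if
$s_j(Y_1-Y_2)\le Cj^{-1/(d-1)}$ for all $j$. This relation is preserved by sums,
adjoints and products with uniformly bounded operators. Weyl's law on
$\partial\Omega$ gives $D^{-1}\equiv0$. Let $\Delta_N$ be the Neumann Laplacian of
$\Omega$. For the single-domain reference configuration, \eqref{eq:u} reads
\begin{equation}\label{eq:G0}
G_1^0=\frac{\lambda}{1+\lambda}I+\frac{a^2}{\sigma}\Phi_\nu,\qquad
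\Phi_\nu=\nu(\nu-\Delta_N)^{-1}.
\end{equation}

\begin{lemma}\label{lem:symbol}
We have $U^*U\equiv I$, $UU^*\equiv P_H$ and $U^*\Phi_\nu U\equiv\tau_\nu(D)$,
uniformly in $\nu>0$.
\end{lemma}

\begin{proof}
Use normal coordinates $(y,z)$ near $\partial\Omega$, with $y\in\partial\Omega$ and
$z=\rho$. Let $\zeta(z)$ be a smooth cutoff supported in the coordinate neighborhood
and equal to $1$ near $z=0$. For smooth $\phi$ on $\partial\Omega$ and
$D_\nu=(D^2+\nu)^{1/2}$, put
\[
\Psi_0=e^{-zD}(2D)^{1/2}\phi,\qquad
\Psi_1=\big(e^{-zD}-DD_\nu^{-1}e^{-zD_\nu}\big)(2D)^{1/2}\phi,\qquad
V_i\phi=\zeta\Psi_i .
\]
Then $(\partial_z^2-D^2)\Psi_0=0$, $(\nu-\partial_z^2+D^2)\Psi_1=\nu\Psi_0$, and
$\partial_z\Psi_1=0$ at $z=0$. On an eigenfunction of $D$ with eigenvalue $s$, the
multipliers defining $\Psi_i$ and $s^{-1}\partial_z\Psi_i$ are bounded by
$(2s)^{1/2}e^{-sz}$ for every $\nu$. With the norms on the left taken in
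$L^2(\partial\Omega\times(0,\infty))$, we get
\begin{equation}\label{eq:profile}
\|\Psi_i\|\le\|\phi\|_{\partial\Omega},\qquad
\|z\Psi_i\|+\|D^{-2}\Psi_i\|+\|D^{-2}\partial_z\Psi_i\|
\le C\|D^{-1}\phi\|_{\partial\Omega}.
\end{equation}

In normal coordinates,
$\Delta(\zeta\Psi)=\zeta(\partial_z^2-D^2)\Psi+\mathcal R\Psi$ with
$\mathcal R=z\mathcal R_2+\beta_1\partial_z+\beta_0$. Here $\mathcal R_2$ is a
tangential operator of order two, and all coefficients are smooth and supported in
the coordinate neighborhood. By \eqref{eq:profile}, the norm of $\mathcal R\Psi_i$ in
$L^2_z(H^{-2}(\partial\Omega))$ is at most $C\|D^{-1}\phi\|_{\partial\Omega}$. Thus
\begin{equation}\label{eq:res}
|(\mathcal R\Psi_i,\psi)|\le C\|D^{-1}\phi\|_{\partial\Omega}\,\|\psi\|_{H^2(\Omega)}
\qquad\forall\psi\in H^2(\Omega).
\end{equation}
The function $e_0=U\phi-V_0\phi$ has zero trace and satisfies
$-\Delta e_0=\mathcal R\Psi_0$. The function $e_1=\Phi_\nu V_0\phi-V_1\phi$ has zero
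normal derivative and satisfies $(\nu-\Delta)e_1=\mathcal R\Psi_1$.

Suppose that $\nu\ge1$. The solution operators of these two self-adjoint problems
are then bounded from $L^2(\Omega)$ to $H^2(\Omega)$, uniformly in $\nu$. Duality
and \eqref{eq:res} give $\|e_i\|\le C\|D^{-1}\phi\|_{\partial\Omega}$. Since
$\|\Phi_\nu\|\le1$, we conclude that $U\equiv V_0$ and $\Phi_\nu U\equiv V_1$.

The product of $\zeta^2$ with the Jacobian of the coordinates differs from $1$ by at
most $Cz$. By \eqref{eq:profile}, replacing it by $1$ changes $(V_i\phi,V_0\phi')$
by at most $C\|D^{-1}\phi\|_{\partial\Omega}\|\phi'\|_{\partial\Omega}$. Moreover,
\[
\int_0^\infty2se^{-2sz}\,dz=1,\qquad
\int_0^\infty2se^{-sz}\Big(e^{-sz}-\frac s{s_\nu}e^{-s_\nu z}\Big)dz=\tau_\nu(s).
\]
Hence $U^*U\equiv V_0^*V_0\equiv I$ and
$U^*\Phi_\nu U\equiv V_0^*V_1\equiv\tau_\nu(D)$.

For $\nu\le1$ we have $0\le\tau_\nu(s)\le2\nu/s_\nu^2\le2s^{-2}$, so
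$\tau_\nu(D)\equiv0$. Also $0\le U^*\Phi_\nu U\le U^*\Phi_1U\equiv\tau_1(D)\equiv0$.
The claim therefore holds for all $\nu$. Finally,
$P_H-UU^*=U(U^*U)^{-1}(I-U^*U)U^*\equiv0$.
\end{proof}

The next lemma is a form of the classical description of the Cosserat spectrum
\cite{Mi}. The proof, included for completeness, follows an argument of Crouzeix
\cite{Cr}.

\begin{lemma}\label{lem:cosserat}
If $\partial\Omega$ is smooth and $\Gamma_d=\partial\Omega$, then
$T\equiv-\frac13P_H$.
\end{lemma}

\begin{proof}
Let $S_\nabla\xi=\dv\bv$, where $\bv\in H_0^1(\Omega)^d$ solves
$\Delta\bv=\nabla\xi$. On $H^1_0(\Omega)^d$ we have
$2\|\epsilon(\bv)\|^2=\|\nabla\bv\|^2+\|\dv\bv\|^2$. Therefore
$S=2(I+S_\nabla)^{-1}S_\nabla$ and
$S-\frac23I=\frac23(I+S_\nabla)^{-1}(2S_\nabla-I)$. Since $T=(S-I)P_H+\Pi_0$, it
suffices to show that $(2S_\nabla-I)P_H\equiv0$.

Let $\xi\in H$ be smooth up to the boundary. Such functions are dense in $H$. Choose
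$\varrho\in C^\infty(\overline\Omega)$ equal to $-\rho$ near $\partial\Omega$. The
function $w=2\nabla\varrho\cdot\bv-\varrho\xi$ vanishes on $\partial\Omega$, and
\[
\Delta w=2\nabla\Delta\varrho\cdot\bv+4\nabla^2\varrho:\nabla\bv-\xi\Delta\varrho .
\]
Hence $\|w\|_{H^2(\Omega)}\le C\|\xi\|$. On the boundary,
$\partial_{\bn}w=2\dv\bv-\xi$. Since $2\dv\bv-\xi$ is harmonic,
\[
(2S_\nabla-I)\xi=E\,\partial_{\bn}w=2^{-1/2}\,UD^{-1}\big(D^{1/2}\partial_{\bn}w\big).
\]
By the trace theorem, $\xi\mapsto D^{1/2}\partial_{\bn}w$ is bounded into
$L^2(\partial\Omega)$. The claim follows from $D^{-1}\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} in setting {\rm(C)}]
Lemma \ref{lem:compare} for the single-domain reference and \eqref{eq:rank} give
$U^*GU\equiv U^*G_1^0U$. By \eqref{eq:G0} and Lemma \ref{lem:symbol},
$U^*G_1^0U\equiv\gamma(D)$. Lemmas \ref{lem:symbol} and \ref{lem:cosserat} give
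$T\equiv-\frac13UU^*$. Hence $(I+TG)U\equiv\frac13U(3-\gamma(D))$, and
\[
\mathcal D=-(I+TG)U(3-\gamma(D))^{-1}U^*-T\equiv-\tfrac13UU^*+\tfrac13UU^*=0 .
\]
Lemma \ref{lem:abstract} now yields $\eta_j\le Cj^{-2/(d-1)}$ and
$\|r_{n+1}\|_{\cB}\le C^{n+1}(n!)^{-2/(d-1)}\|r_0\|_{\cB}$. The stated bound follows
from $n!\ge(n/e)^n$.
\end{proof}

\subsection{Sharpness of the eigenvalue bound}

The exponent $1/(d-1)$ in the eigenvalue bound of setting (B) cannot be increased.

\begin{proposition}
Let $\Omega$ be the unit ball with $\Gamma_d=\Gamma_f=\partial\Omega$, and let
$\Omega_i$ be the concentric ball of radius $1/2$. Let $\lambda=3$ in $\Omega_i$,
$\lambda=1$ in $\Omega_e$, $\kappa=c_0=L_p=1$, and let $\alpha$ be constant. Then in
setting {\rm(B)}, $\sup_{0<\alpha\le1}\eta_j\ge c\exp(-Cj^{1/(d-1)})$ for all $j$.
\end{proposition}

\begin{proof}
Here $\theta=0$, so $M\ge\beta^2Q$ by \eqref{eq:beta}. Since
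$\beta^2/m-1=(\beta+\sqrt d)^2\ge1$, \eqref{eq:Y} gives $\eta_j\ge s_j(Y)^2$. It
also gives $JYM^{-1}J^*=G(W^0-W)G$. The self-adjoint operators $G$, $W$ and $W^0$
vanish on constants. For mean-free $\xi$, the choice $q=(\xi/2,0)$ in
$(G\xi,\xi)=\sup_q\,(2(\xi,Jq)-\|q\|_Q^2)$ shows that
$(G\xi,\xi)\ge\frac12\|\xi\|^2$. Hence $s_j(W^0-W)\le C\eta_j^{1/2}$.

By \eqref{eq:wood}, $T(G-G^0)T=(I+TG)(W^0-W)(I+G^0T)$. By Lemma \ref{lem:cosserat},
$T$ is invertible on $H$ up to an operator of finite rank. Using \eqref{eq:rank}, we
find $j_0$ independent of $\alpha$ with
\[
s_{j+j_0}\big(P_H(G_1-G_1^0)P_H\big)\le C\eta_j^{1/2}.
\]
As $\alpha\to0$, \eqref{eq:u} shows that $G_1-G_1^0$ tends in norm to multiplication
by $\frac14\mathbf 1_{\Omega_i}$. The operator $P_H\mathbf 1_{\Omega_i}P_H$
multiplies homogeneous harmonic polynomials of degree $l$ by $2^{-2l-d}$. At least
$l^{d-1}$ independent harmonic polynomials have degree at most $l$, and the claim
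follows.
\end{proof}

\section{Discretization}\label{sec:disc}

Lemma \ref{lem:T} uses gradient fields that a standard mixed finite element space
need not contain. We therefore do not claim clustering for the Taylor--Hood scheme of
\cite{CK}. Instead we discretize the pressure equation
$Mp=\mathcal F:=BA^{-1}\mathbf f-\mathcal G$ in a way that keeps the structure of
$M$. The displacement is recovered afterwards from $A\bd=\mathbf f-B^*p$.

Let $Q_{F,h}\subset Q_F$ and $H_h\subset H$ be finite-dimensional, with $1\in H_h$.
For example, $H_h$ may consist of harmonic polynomials. Let $\Pi_h$ be the orthogonal
projection onto $H_h$, and put $T_h=\Pi_hT\Pi_h$. The matrix of $T_h$ does not depend
on the configuration, and we assume that it is known exactly. We seek
$p_h\in Z_h=L^2(\Omega)\times Q_{F,h}$ with
\begin{equation}\label{eq:disc}
\langle M_hp_h,q\rangle:=\langle Qp_h,q\rangle+(T_hJp_h,Jq)
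=\langle\mathcal F,q\rangle\qquad\forall q\in Z_h .
\end{equation}
The equation tested with $q_T$ expresses $p_{T,h}$ pointwise through the data,
$p_{F,h}$ and one element of $H_h$. So \eqref{eq:disc} is a finite-dimensional
problem. Let $\cP_h$ be given by \eqref{eq:P}, with $Q$, $M$ and
$\widetilde W=W^0$ replaced by their discrete counterparts.

\begin{theorem}[Discrete stability and superlinear convergence]\label{thm:disc}
{\rm(i)} For every choice of $Q_{F,h}$ and $H_h$, we have $mQ\le M_h\le(d+1)Q$ and
\[
\|p-p_h\|_Q\le C\Big(\inf_{v\in Q_{F,h}}b(p_F-v,p_F-v)^{1/2}
+\dist(P_Hp_T,H_h)+\dist(TJp,H_h)\Big),
\]
where the distances are taken in $L^2(\Omega)$ and $C$ depends only on $\beta$ and
$d$.

{\rm(ii)} Assume setting {\rm(A)} with polyhedral subdomains. Let $Q_{F,h}$ and
$Q_{F,h}^0$ be Lagrange spaces of one fixed degree, continuous in each subdomain, on
simplicial meshes of $\Omega$ fitted to the membranes and to $\Gamma_p$. Suppose that
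the elements meeting the collar are common to both meshes, shape regular and
quasi-uniform, with maximal diameter $h\le\delta/16$. Then, apart from $1$, the
spectrum of $\cP_hM_h$ consists of eigenvalues $1+\eta_j$ with
$0\le\eta_j\le C\exp(-cj^{1/d})$. After $n$ preconditioned conjugate gradient steps,
the error in the norm of $M_h$ is reduced by at least the factor
$C\exp(-cn^{(d+1)/d})$. The constants depend only on the quantities in Theorem
\ref{thm:main}, the degree, and the mesh regularity in the collar. They do not depend
on $h$ or $H_h$.
\end{theorem}

\begin{proof}
(i) The operator $T_h$ inherits the bounds $m-1\le T_h\le d$, which gives the
equivalence on all of $Z$. By Strang's lemma,
\[
\|p-p_h\|_Q\le C\big(\|p-q\|_Q+\|(T-T_h)Jp\|\big)\qquad\forall q\in Z_h .
\]
For $q=(p_T-a(p_F-v),v)$ we have
$\langle Q_1(p-q),p-q\rangle=b(p_F-v,p_F-v)$, and $Q\le dQ_1$. The other two terms
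come from $T-T_h=(I-\Pi_h)T+\Pi_hT(P_H-\Pi_h)$, because $Jp-p_T$ is constant.

(ii) The identities \eqref{eq:wood}--\eqref{eq:rank} and the estimate for
$\cP M-I$ in Lemma \ref{lem:abstract} hold with $Z_h$ and $T_h$ in place of $Z$ and
$T$. Here $u$ is the Galerkin solution of \eqref{eq:u}. The polynomial
$\prod_{j\le n}(1-t/(1+\eta_j))$ bounds the conjugate gradient error by
$\prod_{j\le n}\eta_j$. It remains to prove Lemma \ref{lem:compare} for the discrete
operators, with $\ell=d$.

Let $I_h$ be the nodal interpolant on each subdomain. Let $v$ be a discrete function
and $w$ a Lipschitz function. Let $K$ be an element and $F$ a membrane face in the
collar, and let $w_K,w_F$ be values of $w$ on them. Equivalence of norms on
polynomials and the inverse inequality give
\begin{equation}\label{eq:super}
\begin{aligned}
\|I_h(wv)-w_Kv\|_K+h\|\nabla(I_h(wv)-w_Kv)\|_K
 &\le Ch\|\nabla w\|_{\infty,K}\|v\|_K,\\
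\|\jump{I_h(wv)}-w_F\jump v\|_F
 &\le C\|w-w_F\|_{\infty,F}\|\jump v\|_F .
\end{aligned}
\end{equation}

We first establish \eqref{eq:star}. If $kh>1$, we require $u=0$ on all elements
meeting $\Lambda_{1/8}$. These are at most $Ch^{-d}\le Ck^d$ conditions. If
$kh\le1$, we impose the conditions from the proof of Lemma \ref{lem:decay}, so that
\eqref{eq:poinc} holds, and test with $I_h(wu)$ for $w=e^{2t\varphi}$. Note that
$th\le c_1$. The elements on which $w$ is not identically $1$ lie in $\Lambda_{3/8}$,
and the coefficients are constant on each of them. Hence \eqref{eq:super} gives
\[
b(u,I_h(wu))\ge(1-Cth)\cE-Ct\Big(\int_{\Lambda_{3/8}}w\kappa u^2\Big)^{1/2}\cE^{1/2}
\ge(1-Cc_1)\cE
\]
and $(a\xi,I_h(wu))\le C\|w^{1/2}\xi\|\,\cE^{1/2}$. For small $c_1$,
\eqref{eq:star} follows as before.

Now impose \eqref{eq:xi}, and \eqref{eq:star} for both configurations. The identity
\eqref{eq:split} holds with $I_h(\chi u)$ and $I_h(\chi u^0)$ in place of $\chi u$
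and $\chi u^0$. The function $u-I_h(\chi u)$ vanishes where $\rho\le\delta/8$, and
$\|a(u-I_h(\chi u))\|\le C\|au\|$. The same is true of $u^0$. So the first line of
\eqref{eq:split} is again bounded by $C2^{-k}\|\xi\|^2$. In the second line, the
contributions of elements and faces on which $\chi=1$ cancel, and those on which
$\chi=0$ vanish. The others lie in $\Lambda_{1/8}$. By \eqref{eq:super} they
contribute at most $C|u|_*|u^0|_*\le Ce^{-ck}\|\xi\|^2$. The last paragraph of the
proof of Lemma \ref{lem:compare} now applies unchanged.
\end{proof}

\begin{remark}
Part (i) needs no compatibility between the two spaces. The functions $P_Hp_T$ and
$TJp$ are harmonic across all membranes, so only the fluid pressure space has to
represent discontinuities at the cells.
\end{remark}

\section{Conclusion}

With constant shear modulus, the pressure norm of the cell-by-cell model differs from
the exact Schur complement only through harmonic functions. If the coefficients are
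piecewise constant near the outer boundary, the effect of this difference is
determined by a collar, up to a remainder whose singular values decay rapidly and
uniformly in the material parameters. This strengthens parameter-robust stability to
parameter-robust superlinear convergence.

The results assume exact solution of the subproblems. In settings (A) and (B), each
step includes two coupled reference solves, so the saving concerns the number of
solves on the full cell geometry. Setting (C) needs no coupled solve, but requires a
homogeneous cell-free collar and a smooth, clamped, impermeable boundary. We have not
carried out numerical experiments, and the effect of replacing the exact solves by
multigrid cycles remains to be studied.

\end{document}
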